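# On the Optimal Time Complexity of Reasoning with Pairwise Causal Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Zhao, Liu and He represent direct, ancestral and non-ancestral causal knowledge by direct causal clauses (DCCs). For $n$ variables, they decompose such knowledge into a maximally partially directed acyclic graph (MPDAG) and a minimal residual set of clauses in time $O(n^7)$, and they ask for optimal algorithms. We show that the decomposition takes time $\Theta(n^3)$ when its clauses are written out as lists. The lower bound is unconditional.

We then determine the exponents in the input size $N$. Consistency of DCCs is decidable in time $O(N)$. The MPDAG can be constructed in time $O(N^2)$, but not in time $O(N^{2-\varepsilon})$ unless the strong exponential time hypothesis fails. This lower bound holds even if the knowledge only lists effects of one variable and we only ask whether any edge becomes oriented. Under the hitting set conjecture, the exponent $2$ is also optimal for deciding whether one given effect is identifiable and whether two knowledge sets are equivalent. The quadratic and cubic algorithms rest on a locality theorem that reduces each inference to a computation in one clique.

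## 1 Introduction

Background knowledge can orient edges that it never mentions. Suppose that $Z,A,B$ form an undirected triangle and that $W$ is joined to $A$ and $B$ only. An experiment shows that $Z$ affects an outcome that it can reach only through $A$ or $B$. No edge of the triangle is determined by this finding, yet $A\to W$ and $B\to W$ both follow. This paper studies the cost of finding such consequences.

For direct knowledge, Meek (1995) gave complete orientation rules, and Dor and Tarsi (1992) gave a consistency test. Wienöbst et al. (2021) obtained cubic algorithms for extending and maximally orienting partially directed graphs, with a conditional lower bound for extension by combinatorial algorithms. Fang et al. (2022) gave the first polynomial algorithms that also handle ancestral knowledge. They left the optimal complexity of consistency checking and MPDAG construction open.

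On a complete graph, their clauses are AND/OR precedence constraints with time reversed. Möhring et al. (2004) showed how to test feasibility of such constraints in linear time, and how to find implied constraints and a minimal representation. A general Markov equivalence class poses two further difficulties. Consequences travel between cliques, and $n^2$ pairwise constraints can expand into clauses of total length of order $n^3$.

We overcome both difficulties and prove matching lower bounds. In the table, $N$ is the input size, $\mathcal K$ is the set of clauses and $\mathcal B$ is the set of pairwise constraints. The entry "quadratic" means that time $O(N^{2-\varepsilon})$ is impossible for every $\varepsilon>0$ under the named hypothesis. Note that $nN\le N^2$.

| Task | Fang et al. | This paper | Lower bound |
|---|---|---|---|
| Consistency, DCC input | $O(n^4+\lvert\mathcal K\rvert n^2)$ | $O(N)$ | linear (trivial) |
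| Consistency, pairwise input | $O(n^4+\lvert\mathcal B\rvert n^3)$ | $O(nN)$ | quadratic ($k$-cycle) |
| MPDAG | $O(n^5+\lvert\mathcal K\rvert n^3)$ | $O(nN)$ | quadratic (SETH) |
| Identifiability of one effect | via the MPDAG | $O(nN)$ | quadratic (hitting set) |
| Equivalence | one consistency test per clause | $O(N^2)$; $O(n^3)$ if pairwise | quadratic (hitting set) |
| Decomposition | $O(n^7)$ if pairwise | $O(N^2)$; $O(n^3)$ if pairwise | quadratic (SETH); $\Omega(n^3)$ unconditionally |

### 1.1 Causal Graphs and Background Knowledge

Let $\mathcal G^*$ be a completed partially directed acyclic graph (CPDAG) with vertex set $V$, $n$ vertices and $m$ edges. Its undirected subgraph $G$ is chordal. An *orientation* of $G$ always means an acyclic one without v-structures. The DAGs in the class $[\mathcal G^*]$ correspond to the orientations of $G$. Moreover, $\mathcal G^*$ is a chain graph in which a parent of one vertex of a component of $G$ is a parent of the whole component (Andersson et al., 1997). Every vertex is its own ancestor. A path is *possibly directed* if none of its edges points backwards.

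A *pairwise constraint* says that $X$ is a parent of $Y$, is an ancestor of $Y$ (written $X\dashrightarrow Y$), or is not an ancestor of $Y$. We call $Y$ its *target*.

A *DCC*, or *clause*, $(x,H)$ says that its *tail* $x$ has a child in its *head* $H$. Its *support* is $\{x\}\cup H$. In linear time we can discard the clauses satisfied by a directed edge of $\mathcal G^*$ and restrict the other heads to neighbors of the tail in $G$. We assume this has been done. An orientation is *valid* if it satisfies the given clause set $\mathcal K$, and $\mathcal K$ is *consistent* if a valid orientation exists. Two knowledge sets are *equivalent* if the same DAGs satisfy them.

The *MPDAG* $\mathcal H$ of consistent knowledge directs exactly the edges on which all DAGs satisfying it agree. A *residual set* is a clause set that, together with the directed edges of $\mathcal H$, is equivalent to the knowledge, and from which no clause can be dropped. The *decomposition* consists of $\mathcal H$, a residual set, and the unique residual set with minimal heads (Fang et al., 2022, Theorem 7 and Algorithm 4). Here a head is minimal if the knowledge implies no clause obtained by shrinking it.

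A path $v_1,\dots,v_k$ in $\mathcal H$ is *possibly causal* if there is no edge $v_j\to v_i$ with $i<j$. The effect of $X$ on $Y$ is identifiable if and only if no possibly causal path from $X$ to $Y$ starts with an undirected edge (Perković, 2020; Fang et al., 2022, Theorem 11).

### 1.2 Input Formats and Hardness Hypotheses

We use the word RAM with adjacency lists. For *DCC input*, $N$ is $n+m$ plus the total length of the clauses. For *pairwise input*, $N$ is $n+m$ plus the number of distinct constraints, so $N=O(n^2)$.

Let $\mathcal S$ and $\mathcal F$ be lists of $r$ subsets of a universe of size $c\log r$. After complementing the members of $\mathcal S$, two standard problems read as follows.

- *Orthogonal vectors (OV):* does some $S\in\mathcal S$ contain a member of $\mathcal F$?
- *Hitting set (HS), with the answer negated:* does every $S\in\mathcal S$ contain a member of $\mathcal F$?

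The OV and HS conjectures say that for every $\varepsilon>0$ there is a $c$ for which the respective problem has no $O(r^{2-\varepsilon})$ algorithm. The strong exponential time hypothesis (SETH) implies the OV conjecture (Williams, 2005). The HS conjecture is due to Abboud et al. (2016). The *$k$-cycle hypothesis* says that for every $\varepsilon>0$ there is a $k$ such that a directed $k$-cycle in an $m$-edge graph cannot be detected in time $O(m^{2-\varepsilon})$ (Ancona et al., 2019).

Section 2 presents the locality theorem, Section 3 the algorithms and Section 4 the lower bounds. All proofs are in the appendix.

## 2 A Local Description of the Consequences of DCCs

### 2.1 Cores

**Definition 1 (Core).** A vertex $x\in U$ is *free in $U$* if it is simplicial in $G[U]$ and no clause with tail $x$ has its head inside $U$. For $Z\subseteq V$, let $\operatorname{core}(Z)$ be the union of all sets whose free vertices all lie in $Z$.

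Free vertices are the potential leaf nodes of Fang et al. (2022). The next lemma restates their criteria for consistency and implication.

**Lemma 1.** *Starting from $V$ and deleting free vertices outside $Z$ in any order, for as long as possible, leaves $\operatorname{core}(Z)$. Moreover:*

1. *$\mathcal K$ is consistent if and only if $\operatorname{core}(\varnothing)=\varnothing$. The deletion order then gives a valid orientation.*
2. *If $\mathcal K$ is consistent, then $\operatorname{core}(Z)$ consists of the vertices that, in every valid orientation, are ancestors of some member of $Z$.*

Thus equivalent consistent clause sets have the same cores, and $(x,H)$ is implied exactly when $x\in\operatorname{core}(H)$. A single core also settles both the redundancy of a clause and its minimal head. This is a version of the description of antimatroids by critical circuits (see Korte et al., 1991).

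**Lemma 2.** *Let $\mathcal K'$ be equivalent to a consistent set $\mathcal K$. Let $\kappa=(x,H)\in\mathcal K'$ and $U=\operatorname{core}(H)$. Let $H^*\subseteq H$ be the set of vertices free in $U$ under $\mathcal K$.*

1. *The other clauses of $\mathcal K'$ imply $\kappa$ if and only if $x$ is not simplicial in $G[U]$, or one of them has tail $x$ and head inside $U$.*
2. *We have $\operatorname{core}(H^*)=U$, so $(x,H^*)$ is implied. If the other clauses do not imply $\kappa$, then the head $H^*$ is minimal.*

### 2.2 The Locality Theorem

Fix a valid orientation $D$ and a topological order $\prec$ of it. Let $P_v$ be the parent set of $v$ in $D$, and let $Q_v=P_v\cup\{v\}$, which is a clique. If $P_v\ne\varnothing$, let $p(v)$ be its last vertex, so that $P_v\subseteq Q_{p(v)}$.

Let $L_v$ be the set of clauses with support inside $Q_v$. For $Z\subseteq Q_v$, write $\operatorname{cl}_v(Z)$ for the core of $Z$ computed in the complete graph on $Q_v$ with the clauses $L_v$. Finally, put
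$$A_v=\operatorname{core}(\{v\})\setminus Q_v,\qquad M_v=\{q\in Q_v: q\text{ has a neighbor in }A_v\text{ in }G\}.$$

The set $M_v$ summarizes the influence of the rest of the graph on $Q_v$.

**Theorem 1 (Locality).**

1. *If $v\in Z\subseteq Q_v$, then $\operatorname{core}(Z)=A_v\cup\operatorname{cl}_v(Z\cup M_v)$. A vertex of $Q_v$ in this core is simplicial in it if and only if it is not in $M_v$.*
2. *If $P_v=\varnothing$, then $M_v=\varnothing$. Otherwise, with $p=p(v)$,*
$$M_v=\begin{cases}M_p&\text{if }\operatorname{cl}_p(P_v\cup M_p)=P_v,\\ P_v&\text{otherwise.}\end{cases}$$

In particular, the parents that $v$ gains in $\mathcal H$ are the vertices of
$$\operatorname{cl}_v(\{v\}\cup M_v)\setminus\{v\}.\tag{1}$$
The MPDAG therefore requires two computations in a clique per vertex. The sets $A_v$ are never needed.

**Example 1.** Let $G$ consist of a clique $\{z,1,2,3\}$, a vertex $w$ adjacent to $1,2$, and a vertex $w'$ adjacent to $1,3$. Take the single clause $(z,\{1,2\})$ and the order $z,1,2,3,w,w'$. Then $M_v=\varnothing$ throughout the clique. Since $\operatorname{cl}_2(\{1,2\})$ contains $z$, we get $M_w=\{1,2\}$, and both edges at $w$ point into $w$. Since $\operatorname{cl}_3(\{1,3\})=\{1,3\}$, we get $M_{w'}=\varnothing$, and the edges at $w'$ stay undirected.

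## 3 Faster Algorithms

### 3.1 Checking Consistency

**Theorem 2.** *For DCC input, any one core can be computed in time $O(N)$. Within the same time one can decide consistency and find a valid orientation if there is one.*

The proof combines counters for the clauses, as in Möhring et al. (2004), with a structure that reports simplicial vertices under deletions. The latter problem is also treated by Berendsohn (2025). We include a proof, but do not claim that ingredient as new.

### 3.2 Translating Pairwise Constraints

For a target $Y$, let $T_Y$ consist of $Y$ and all vertices with a possibly directed path to $Y$ that starts with a directed edge. For $X\notin T_Y$, let $C_{XY}$ be the set of second vertices of chordless paths in $G$ from $X$ to $T_Y$. This plays the role of the critical set in Fang et al. (2022). The constraint $X\dashrightarrow Y$ always holds if $X\in T_Y$, and otherwise it is equivalent to $(X,C_{XY})$.

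For a clique $Q$ of $G$, let $\pi(Q,Y)$ be the set of $q\in Q$ that reach $T_Y$ by a path in $G$ meeting $Q$ only in $q$. Equivalently, $q$ reaches $Y$ by a possibly directed path meeting $Q$ only in $q$.

**Lemma 3.**

1. *If $X\notin T_Y$ and a clique $Q$ contains $\{X\}\cup C_{XY}$, then $C_{XY}=\pi(Q,Y)$.*
2. *If $v\prec w$ and $w\in\pi(Q_w,Y)$, then $Q_v\cap Q_w\subseteq\pi(Q_v,Y)$.*

By the first statement, all ancestral clauses with one target that lie in one clique have the same head. The second will show that computations for one target in different cliques never delete the same vertex.

**Proposition 1.** *A pairwise constraint set can be translated into an equivalent clause set, and its consistency decided, in time $O(nN)$.*

### 3.3 Finding MPDAGs and Residual Sets

**Theorem 3.** *The following bounds hold for either input format.*

1. *For consistent knowledge, the MPDAG can be constructed in time $O(nN)$. Identifiability of the effect of one variable on another can be decided in the same time.*
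2. *The decomposition of consistent knowledge can be computed, and equivalence of two knowledge sets decided, in time $O(N^2)$.*

*For pairwise input, all these tasks can also be done in time $O(n^3)$.*

## 4 Lower Bounds

Our examples are described by a chordal graph $G$ and clauses whose supports are cliques. To obtain pairwise input, add a vertex $O$ and, for each head $H$, a vertex $Y_H$ with parents $H\cup\{O\}$. Every new edge lies in a v-structure, and the resulting graph is a CPDAG whose undirected edges are those of $G$. The clause $(x,H)$ is equivalent to $x\dashrightarrow Y_H$, because $x$ is adjacent to all of $H$. The input size grows by at most a constant factor.

### 4.1 The Length of the Residual Set

**Theorem 4.** *For every $k\ge3$ there are a CPDAG on $3k+1$ vertices and consistent ancestral constraints such that $\mathcal H=\mathcal G^*$, while every equivalent clause set contains $k^2$ clauses with heads of size at least $k-1$.*

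Together with Theorem 3, this determines the cost of the decomposition.

**Corollary 1.** *With clauses written out as lists, decomposing pairwise knowledge has worst-case time complexity $\Theta(n^3)$.*

### 4.2 Orientation, Identifiability and Equivalence

The remaining bounds concern yes/no questions, so output length plays no role. The following gadget makes the MPDAG answer many unrelated questions about a single clique.

**Lemma 4.** *Let $G$ consist of a clique $Z$ and pairwise nonadjacent vertices $W_S$, where $W_S$ has the nonempty neighborhood $S\subseteq Z$. Let $\mathcal K$ be consistent, with all supports inside $Z$. Call a set* initial *if it is a prefix of an ordering of $Z$ that satisfies $\mathcal K$.*

*If $S$ is initial, all edges of $G$ at $W_S$ are undirected in $\mathcal H$. Otherwise they all point into $W_S$. If every singleton is initial, no edge inside $Z$ is directed in $\mathcal H$.*

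**Theorem 5.** *Fix $\varepsilon>0$ and either input format.*

1. *Under the OV conjecture, and hence under SETH, no $O(N^{2-\varepsilon})$ algorithm decides whether $\mathcal H\ne\mathcal G^*$.*
2. *Under the HS conjecture, no such algorithm decides whether the effect of a given variable on another is identifiable.*
3. *Under the HS conjecture, no such algorithm decides equivalence.*

*These statements hold for consistent knowledge and undirected cliques of size $O_\varepsilon(\log n)$. The pairwise instances use only ancestral constraints. In 1 and 3, all constraints have the same tail.*

By Corollary 3 of Fang et al. (2022), $\mathcal H\ne\mathcal G^*$ exactly when the knowledge makes some new effect identifiable. Under SETH, deciding whether this happens thus has the same exponent in $N$ as computing the entire decomposition.

The heads in Theorem 5 have logarithmic size. For combinatorial algorithms, the change in complexity already occurs between head sizes one and two. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. It is conjectured that no such algorithm detects a $4$-clique in a $d$-vertex graph in time $O(d^{4-\varepsilon})$ (see Abboud et al., 2015).

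**Proposition 2.** *For DCC input with singleton heads, the MPDAG can be constructed in time $O(N^{3/2})$. With heads of size two, detecting a $4$-clique in a $d$-vertex graph reduces in time $O(d^2)$ to deciding whether $\mathcal H\ne\mathcal G^*$.*

The first statement concerns Meek closure, the setting of Wienöbst et al. (2021), and is included for comparison. Finally, a standard reduction to reachability queries shows why Theorem 2 needs DCC input.

**Proposition 3.** *Under the $k$-cycle hypothesis, consistency of pairwise input cannot be decided in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

## 5 Discussion

The $O(n^7)$ bound of Fang et al. improves to $O(n^3)$, and no further for the output they specify. Measured by input size, and under the stated hypotheses, consistency of clauses has exponent one and all the other tasks in our table have exponent two.

One gap remains if the MPDAG of pairwise knowledge is measured by $n$ alone. Its construction includes transitive closure, which is the case of direct constraints on a complete graph. A truly subcubic combinatorial algorithm would therefore give one for Boolean matrix multiplication. We do not know whether fast matrix multiplication can improve the cubic bound in the presence of ancestral constraints.

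All our results assume that there are no hidden variables. With hidden variables, complete orientation under background knowledge has recently been shown to be NP-hard (arXiv:2612.24476).

## Appendix A Proofs

### A.1 Preliminaries

We use five facts about a chordal graph. See Blair and Peyton (1993) for background and Farber and Jamison (1986) for the convexity behind (P2).

**(P1)** Deleting simplicial vertices one at a time, and directing the remaining edges at each into it, gives an orientation. Conversely, every set closed under ancestors in an orientation is reached by simplicial deletions, namely by deleting sinks.

**(P2)** If $U$ is reached by simplicial deletions, every chordless path with both ends in $U$ lies in $U$. Otherwise its first deleted vertex would not have been simplicial.

**(P3)** In an orientation, a shortest directed path is chordless. A chordless path whose first edge points forwards is directed.

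**(P4)** If $P$ is a clique, every component $C$ of the graph minus $P$ contains a simplicial vertex of the graph. Indeed, the subgraph on $C\cup P$ is complete or has two nonadjacent simplicial vertices.

**(P5)** In an orientation, let $u$ be distinct from and nonadjacent to $v$. If $u$ is an ancestor of a neighbor $z$ of $v$, then $u$ is an ancestor of $v$.

To prove (P5), use induction on the length of a directed path from $u$ to $z$. If $z\to v$, we are done. If $v\to z$, the predecessor of $z$ on the path equals $v$ or is adjacent to $v$, since there are no v-structures. In the latter case apply the induction hypothesis.

### A.2 Proof of Lemma 1

A vertex that is free in a set is free in every subset containing it. Hence all free vertices of $\operatorname{core}(Z)$ lie in $Z$, and no deletion removes a vertex of $\operatorname{core}(Z)$. When the process stops, the remaining set has no free vertex outside $Z$, so it equals $\operatorname{core}(Z)$.

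In a valid orientation, every sink of the subgraph induced by a set $U$ is free in $U$. Consistency therefore gives $\operatorname{core}(\varnothing)=\varnothing$. Conversely, a complete deletion sequence gives an orientation by (P1). When $x$ is deleted, each of its clauses has a deleted vertex in its head, and that vertex is a child of $x$. So the orientation is valid.

For statement 2, in any valid orientation all sinks of the subgraph on $\operatorname{core}(Z)$ lie in $Z$. Every vertex of the core is thus an ancestor of $Z$. Conversely, delete down to $\operatorname{core}(Z)$ and then on to $\varnothing$. In the resulting valid orientation, no vertex outside the core is an ancestor of $Z$. ∎

### A.3 Proof of Lemma 2

Under $\mathcal K'$, a deletion sequence reaches $U$ without deleting $x$. The same sequence is legal without $\kappa$. At that point $x$ is the only vertex outside $H$ that can be free. Thus $x$ remains in the core of $H$ exactly when it is not free in $U$ after $\kappa$ is dropped. This proves statement 1.

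All free vertices of $U$ lie in $H^*$, so $U\subseteq\operatorname{core}(H^*)\subseteq\operatorname{core}(H)=U$. Suppose that $\kappa$ is not redundant, and let $h\in H^*$. As $h$ is free in $U$, the set $U'=\operatorname{core}(H^*\setminus\{h\})$ lies in $U\setminus\{h\}$. By statement 1, $x$ is simplicial in $U$, and $\kappa$ is its only clause in $\mathcal K'$ with head inside $U$. That head contains $h$. If $x$ belonged to $U'$, it would therefore be free there under $\mathcal K'$, a contradiction. So $(x,H^*\setminus\{h\})$ is not implied. ∎

### A.4 Proof of Theorem 1

*Statement 1.* By Lemma 1, every vertex of $\operatorname{core}(Z)$ is an ancestor of $v$ in $D$. Such an ancestor $u\notin Q_v$ is nonadjacent to $v$. By (P5), in any orientation $u$ is an ancestor of $Z$ exactly when it is an ancestor of $v$. Hence $\operatorname{core}(Z)\setminus Q_v=A_v$.

Let $W=\operatorname{core}(Z)\cap Q_v$. Each $q\in M_v$ is the middle vertex of a chordless path $u,q,v$ with $u\in A_v$. By (P2) it belongs to $W$, and it is not simplicial in the core. A vertex of $W\setminus M_v$ has all its neighbors in the core inside the clique $W$, so it is simplicial. If it also lies outside $Z$, it is not free, so it has a clause with head inside $W$. This proves $W\subseteq\operatorname{cl}_v(Z\cup M_v)$.

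Conversely, the set $\operatorname{core}(Z)\cup\operatorname{cl}_v(Z\cup M_v)$ has no free vertex outside $Z$, because $M_v\subseteq\operatorname{core}(Z)$. It therefore equals $\operatorname{core}(Z)$.

*Statement 2.* If $P_v=\varnothing$, then $v$ has no proper ancestor in $D$, so $A_v=\varnothing$. Otherwise we claim that
$$A_v=\operatorname{core}(P_v)\setminus P_v.$$
Both sides consist of ancestors of $v$ in $D$ outside $Q_v$. The inclusion $\supseteq$ follows from (P5). For $\subseteq$, take $u\in A_v$ and a shortest directed path from $u$ to $v$ in any valid orientation. By (P1)–(P3), the path stays among the ancestors of $v$ in $D$. Its penultimate vertex is therefore in $P_v$, which proves the claim.

Applying statement 1 to $p$ gives
$$A_v=A_p\cup\bigl(\operatorname{cl}_p(P_v\cup M_p)\setminus P_v\bigr).$$
If the second set is nonempty, it contains a vertex of $Q_p$ adjacent to all of $P_v$, so $M_v=P_v$. Otherwise $A_v=A_p$ and $M_p\subseteq P_v$, so $M_v=M_p\cap P_v=M_p$. ∎

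### A.5 Proof of Theorem 2

Let $U$ be the set of undeleted vertices. For each vertex, count its clauses whose heads lie in $U$. With lists of the heads containing each vertex, all updates take time $O(N)$. It remains to report vertices as they become simplicial.

In linear time, construct a clique tree of each component of $G$ (Blair and Peyton, 1993). Its nodes $s$ are the maximal cliques $K_s$, and $\sum_s|K_s|\le n+m$. The nodes containing a vertex $u$ form a subtree $\tau_u$. Call a tree edge $st$ *tight at $s$* if $K_s\cap U\subseteq K_t$. Tightness persists as $U$ shrinks.

Each $u\in U$ keeps a private copy of $\tau_u$. It prunes a leaf $s$ of this copy whenever the remaining edge at $s$ is tight at $s$. We claim that $u$ is simplicial in $G[U]$ exactly when its copy has shrunk to one node.

If one node $t$ remains, following the prunings gives $K_s\cap U\subseteq K_t$ for all $s\in\tau_u$, so $u$ is simplicial. Conversely, suppose that $u$ is simplicial. Its closed neighborhood in $U$ lies in some $K_t$, and by following the prunings we may take $t$ to be unpruned. If the copy had another node, it would have a leaf $s\ne t$. Then $K_s\cap U\subseteq K_t$, so this set lies in every clique on the path from $s$ to $t$. The edge at $s$ would be tight, and $s$ would have been pruned.

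To detect tightness, maintain $|K_s\cap U|$ for every node and $|K_s\cap K_t\cap U|$ for every tree edge. Each node keeps the incident edges that are not yet tight at it in buckets indexed by the latter number. Deleting $x$ changes counters only within $\tau_x$. After updating them, each $s\in\tau_x$ empties its bucket of index $|K_s\cap U|$ and declares those edges tight at $s$. Each declaration for $st$ is passed to the vertices of $K_s\cap K_t$.

Counter updates, notifications and prunings each cost $O(\sum_u|\tau_u|)=O(n+m)$ in total. Lemma 1 completes the proof. ∎

### A.6 Proof of Lemma 3

*Statement 1.* A chordless path $X,q,\dots$ has no further vertex in $Q$, since such a vertex would be adjacent to $X$. Thus $C_{XY}\subseteq\pi(Q,Y)$.

Conversely, let a path witness $q\in\pi(Q,Y)$, and let $u$ be its last vertex equal or adjacent to $X$. Since $X\notin T_Y$, we have $u\ne X$. Shortening the rest of the path to a chordless one gives $u\in C_{XY}\subseteq Q$. Hence $u=q$.

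*Statement 2.* Take a chordless path from $w$ to $T_Y$ meeting $Q_w$ only in $w$. Its first edge, if any, points away from $w$ in $D$. By (P3) the path is directed, so it avoids $Q_v$, whose vertices all precede $w$. Prepending any $q\in Q_v\cap Q_w$ shows that $q\in\pi(Q_v,Y)$. ∎

### A.7 Proof of Proposition 1

A parent of one vertex of a component of $G$ is a parent of all of it. A possibly directed path that starts with a directed edge can therefore be shortened to a directed path. It follows that $X$ is an ancestor of $Y$ in a DAG of the class exactly when it is an ancestor of $T_Y$ in the corresponding orientation of $G$. For $X\notin T_Y$, (P3) turns this condition into $(X,C_{XY})$.

Fix $Y$ and find $T_Y$ by a backward search. Apply Theorem 2 with no clauses, deleting simplicial vertices outside $T_Y$ until a set $W$ remains. By Lemma 1, $X\dashrightarrow Y$ always holds for $X\in W$.

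For a deleted vertex $X$, let $J_X$ be its neighborhood at the time of deletion. By (P2), $C_{XY}\subseteq J_X$. Lemma 3 then gives $C_{XY}=\pi(J_X\cup\{X\},Y)$. We compute these sets in reverse order of deletion.

Suppose first that $J_X\subseteq W$. Any $q\in J_X\setminus T_Y$ is not simplicial in $G[W]$, so it has a neighbor in $W\setminus J_X$. By (P4), the component of this neighbor in $G[W\setminus J_X]$ contains a simplicial vertex of $G[W]$, which must lie in $T_Y$. Hence $C_{XY}=J_X$.

Otherwise let $u$ be the first deleted vertex of $J_X$, so that $J_X\subseteq J_u\cup\{u\}$. There are two cases.

- If $C_{uY}\subseteq J_X$, Lemma 3 applied to $u$ and the clique $J_X\cup\{X\}$ gives $C_{XY}=C_{uY}$.
- If some $c\in C_{uY}$ lies outside $J_X$, take a chordless path $u,c,\dots$ to $T_Y$. It avoids $X$ by (P2), and from $c$ onwards it avoids $J_X$. Since $c$ is adjacent to all of $J_X$, we get $C_{XY}=J_X$.

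Each step costs $O(|J_X|+1)$, because the inclusion test can stop at its first failure. Each target thus costs $O(n+m)$.

For $X\notin W$, an ancestral constraint becomes $(X,C_{XY})$, and a non-ancestral constraint becomes the clauses $(c,\{X\})$ for $c\in C_{XY}$. For $X\in W$, the former is discarded and the latter is unsatisfiable. Direct constraints are already clauses. Direct and non-ancestral constraints yield at most $2m$ distinct clauses with singleton heads, which we call *edge clauses*. All supports are cliques and the total length is $O(nN)$. Now apply Theorem 2. ∎

### A.8 Proof of Theorem 3

**Preparation.** Find $D$ by Theorem 2 or Proposition 1. Discard clauses whose supports are not cliques, since every orientation satisfies them. A support with last vertex $v$ is a clique exactly when it lies in $Q_v$.

For DCC input, all lists $L_v$ are built in time $O(nN)$ by scanning. For pairwise input, scan the edge clauses in the same way. An ancestral clause in $L_v$ either has last vertex $v$ or belongs to $L_{p(v)}$. By Lemma 3, the ancestral clauses in $L_{p(v)}$ have one head per target. Filtering them takes one inclusion test of cost $O(|Q_v|)$ per target and constant time per clause. As $\sum_v|Q_v|\le n+m$, the total is again $O(nN)$.

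**One local closure costs $O(N)$.** To compute $\operatorname{cl}_v(Z)$, count for each vertex its clauses in $L_v$ with intact heads. Repeatedly delete a vertex $q\notin Z$ with count zero, and *cancel* the remaining clauses whose heads contain $q$. For DCC input this takes time $O(N)$.

For pairwise input the heads may be too long to scan. However, the head for target $Y$ is $\pi(Q_v,Y)$. When $q$ is deleted, we therefore search from $q$ along possibly directed paths that otherwise avoid $Q_v$, and cancel the ancestral clauses of each target reached, including $q$ itself. No vertex needs to be visited twice during one closure. Edge clauses are cancelled directly. The cost is $O(N)$.

**The MPDAG.** Compute the sets $M_v$ in the order $\prec$ by Theorem 1, and then apply (1). This takes at most $2n$ closures.

**Identifiability.** For each undirected edge $X-W$ of $\mathcal H$, use the directed edges of $\mathcal H$ as clauses, whose MPDAG is again $\mathcal H$. Delete down to $\operatorname{core}(\{W\})$ and then to $\varnothing$. In time $O(n+m)$ this gives a DAG $D_W$ extending $\mathcal H$ in which all undirected edges at $W$ point away from $W$.

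A possibly causal path $X,W,\dots,Y$ exists exactly when $D_W$ has a directed path from $W$ to $Y$ avoiding $X$ and the parents of $X$ in $\mathcal H$. Indeed, prepending $X$ to such a directed path gives a possibly causal path. Conversely, shorten the part from $W$ to $Y$ to a chordless path, which is still possibly causal. Its first edge points forwards in $D_W$. It has no collider, since that would be a v-structure and would appear in $\mathcal H$. One search for each $W$ thus decides identifiability.

**The residual sets.** Clauses with singleton heads are already edges of $\mathcal H$. For any other clause $\kappa=(x,H)$, let $v$ be the last vertex of its support. Since $D$ is valid, $v\in H$. Compute
$$W_\kappa=\operatorname{cl}_v(H\cup M_v),$$
and record which clauses of $L_v$ with tail $x$ were not cancelled.

Now go through these clauses once. By Lemma 2 and Theorem 1, $\kappa$ follows from $\mathcal H$ and the other clauses still present exactly when one of the following holds:

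- $x\in M_v$;
- $x$ has a child in $\mathcal H$ that belongs to $W_\kappa$;
- another of the clauses recorded for $\kappa$ is still present.

Drop $\kappa$ in that case. A retained clause cannot become redundant when others are dropped, so the result is a residual set.

For a retained clause, $H^*$ consists of the vertices of $H\setminus M_v$ whose final count was zero. Replace $H$ by $H^*$. By Lemma 2, this preserves equivalence and makes the head minimal. It creates no redundancy: since $\operatorname{core}(H^*)=\operatorname{core}(H)$, a core contains $H^*$ only if it contains $H$, so the criterion of Lemma 2 is unchanged. Each clause costs $O(N)$, for a total of $O(N^2)$.

**Equivalence.** Test both sets for consistency. If both are consistent, check that each implies the clauses of the other, using the orientation $D$ of the implying set. Singleton heads are checked against its MPDAG. For any other clause $(x,H)$ with clique support, let $v$ be the last vertex of the support. If $v=x$, then $D$ violates the clause. Otherwise it is implied exactly when $x\in\operatorname{cl}_v(H\cup M_v)$. The total cost is $O(N^2)$.

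**The cubic bound.** For pairwise input, $nN=O(n^3)$, so only the last two tasks need attention. By Lemma 3, each closure they use has the form
$$\operatorname{cl}_v\bigl(\pi(Q_v,Y)\cup M_v\bigr),\qquad v\in\pi(Q_v,Y).$$
Compute it once for each pair $(v,Y)$ that occurs.

For these closures we replace the graph search by lists. For each $v$, store the initial counts and the clauses of $L_v$, grouped by target and by tail. For each $q\in Q_v$, store the targets and edge clauses in $L_v$ whose heads contain $q$. This takes time $O(n^2)$ per $v$. One closure then costs
$$O\bigl(n+n\cdot\#\text{deleted vertices}+\#\text{cancelled clauses}\bigr).\tag{2}$$

Fix $Y$, and let $V_Y$ be the set of $v$ for which $(v,Y)$ occurs. If $q$ is deleted in the closure for $(v,Y)$, then $q\in Q_v\setminus\pi(Q_v,Y)$. By statement 2 of Lemma 3, $v$ is the last member of $V_Y$ with $q\in Q_v$. Likewise, a cancelled clause has its support in $Q_v$ but not in $\pi(Q_v,Y)$, so $v$ is the last member of $V_Y$ whose clique contains that support.

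Over all closures for $Y$, each vertex is therefore deleted at most once and each clause is cancelled at most once. The costs (2) sum to $O(n^2)$ per target. Reading off the recorded clauses and $H^*$, and testing redundancy, takes $O(n)$ for each of the $O(n^2)$ clauses. The total is $O(n^3)$. ∎

### A.9 Proof of Theorem 4

Take the complete graph on $x_1,\dots,x_k,h_1,\dots,h_k$. Let $H_j=\{h_l:l\ne j\}$ and impose all clauses $(x_i,H_j)$. The pairwise version has $3k+1$ vertices. An ordering of the clique is valid exactly when every $x_i$ precedes at least two of the vertices $h_l$. As $k\ge3$, any vertex can come first, so $\mathcal H=\mathcal G^*$.

Let $\mathcal R$ be an equivalent clause set and fix $i,j$. Order the clique as follows: all $x_l$ with $l\ne i$, then $H_j$, then $x_i$, then $h_j$. This ordering is invalid, so it violates some $\kappa\in\mathcal R$. Swapping $x_i$ with its predecessor makes the ordering valid, and only $x_i$ gains a child. Hence $\kappa$ has tail $x_i$, and its head omits $h_j$.

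For every $l\ne j$, there is a valid ordering in which the children of $x_i$ are exactly $h_j$ and $h_l$. The head of $\kappa$ must therefore contain $h_l$. It thus contains $H_j$ and omits $h_j$, so different pairs $(i,j)$ give different clauses. ∎

### A.10 Proof of Lemma 4

Any ordering of $Z$ satisfying $\mathcal K$ extends to a valid orientation by putting all vertices $W_S$ last. If $S$ is a prefix of the ordering, moving $W_S$ to the front creates no v-structure. This proves the claims about initial sets and singletons.

Suppose now that $W_S\to s$ in some valid orientation. Then $s$ precedes every $u\in Z\setminus S$, since otherwise there is a v-structure at $s$. If such a $u$ preceded some $s'\in S$, avoiding a v-structure at $s'$ would force $s'\to W_S$. This gives the cycle $W_S\to s\to u\to s'\to W_S$. Hence $S$ is a prefix of the ordering and is initial. ∎

### A.11 Proof of Theorem 5

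Let $\mathcal S,\mathcal F$ be as in Section 1.2. Add two new elements to every set, which changes no containment. Let $Z$ consist of the enlarged universe and a new vertex $z$. Attach $W_S$ for each $S\in\mathcal S$, and impose $(z,H)$ for each $H\in\mathcal F$.

An ordering of $Z$ is valid exactly when the set of predecessors of $z$ contains no member of $\mathcal F$. The knowledge is thus consistent, and every singleton is initial. A set $S\in\mathcal S$ is initial exactly when it contains no member of $\mathcal F$.

*Statement 1.* By Lemma 4, $\mathcal H\ne\mathcal G^*$ exactly when some $S$ contains a member of $\mathcal F$. This is the OV question.

*Statement 2.* Add a vertex $X$ joined by undirected edges to $Z$ and to every $W_S$. Impose $X\dashrightarrow q$, equivalently $(X,\{q\})$, for all $q\in Z$. Add a sink $Y$ whose parents are all the $W_S$ and a vertex $O$ adjacent to none of them.

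Apply Lemma 4 to the clique $Z\cup\{X\}$ and the sets $S\cup\{X\}$. If every $S$ contains a member of $\mathcal F$, all edges at $X$ are directed in $\mathcal H$, and the effect of $X$ on $Y$ is identifiable. Otherwise $\mathcal H$ contains a possibly causal path $X-W_S\to Y$, and the effect is not identifiable. This answers the HS question.

*Statement 3.* In the first construction, compare the knowledge with its extension by all clauses $(z,S)$ for $S\in\mathcal S$. Such a clause is implied if $S$ contains a member of $\mathcal F$. Otherwise a valid ordering beginning with $S$ and then $z$ violates it. Equivalence therefore answers the HS question.

All three instances are built in time $O(r\log r)$ and have undirected cliques of size $O(\log r)$. An $O(N^{2-\varepsilon})$ algorithm would solve the respective problem in time $O(r^{2-\varepsilon/2})$ for every fixed $c$. ∎

### A.12 Proof of Proposition 2

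Let $\omega=O(\sqrt N)$ be the size of a largest clique of $G$. Clauses with singleton heads are edges of $D$, so fewer than $\omega$ distinct ones enter any vertex. The set $\operatorname{cl}_v(Z)$ consists of the vertices that reach $Z$ along these edges inside $Q_v$. It is found in time $O(\omega|Q_v|)$. The test in Theorem 1 succeeds exactly when $M_p\subseteq P_v$ and no such edge enters $P_v$ from $Q_p\setminus P_v$. This also takes time $O(\omega|Q_v|)$. The total is $O(\omega N)$.

Now let $\Gamma$ be a graph on $d$ vertices. Let $Z$ consist of a vertex $z$ and five copies $u^1,\dots,u^5$ of each vertex $u$ of $\Gamma$. We call the superscript the layer. For each vertex $w$ impose $(w^5,\{w^3,w^4\})$. For each ordered pair of adjacent vertices $u,w$ impose
$$(w^3,\{u^1,z\}),\qquad(w^4,\{u^2,z\}),\qquad(z,\{u^5,w^5\}).$$
Attach $W_S$ with $S=\{a^1,b^2\}$ for each edge $ab$ of $\Gamma$. The construction takes time $O(d^2)$. As in Lemma 1, a set is initial exactly when the rest of $Z$ can be removed by deleting free vertices.

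Every singleton is initial. To keep a vertex of layer $1$ or $3$, delete layers $2,4,5$, then $z$, and then the rest. Layers $2$ and $4$ are symmetric. To keep $z$ or a vertex of layer $5$, delete all other vertices in order of layers, with $z$ last.

Consider $S=\{a^1,b^2\}$, and delete the rest of layers $1$ and $2$. If $w$ is not a common neighbor of $a$ and $b$, we can delete $w^3$ or $w^4$, and then $w^5$. If no two common neighbors are adjacent, $z$ becomes free, after which everything outside $S$ can be deleted. If instead $a,b,u,w$ form a $4$-clique, then
$$S\cup\{z,u^3,u^4,u^5,w^3,w^4,w^5\}$$
has no free vertex outside $S$, so $S$ is not initial. By Lemma 4, $\mathcal H\ne\mathcal G^*$ exactly when $\Gamma$ has a $4$-clique. ∎

### A.13 Proof of Proposition 3

By color coding (Alon et al., 1995), at the cost of a logarithmic factor for fixed $k$, we may assume that the graph has $k$ layers, with edges only from each layer to the next modulo $k$. Split each vertex $v$ of the first layer into a copy $v'$ with its outgoing edges and a copy $v''$ with its incoming edges. The result is a DAG.

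Give every vertex two new private parents. All edges now lie in v-structures, so the DAG is its own CPDAG. For every $v$ in the first layer, require that $v'$ is not an ancestor of $v''$. These constraints are consistent exactly when the original layered graph has no $k$-cycle, and the instance has linear size. ∎
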